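# Optimal Convergence Rates of Multi-Step Iteration Schemes for Generalized Nonlinear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

A change of variables with parameter $\rho>0$ turns a complementarity problem for a $\mu$-strongly monotone, $L$-Lipschitz mapping into a fixed point equation $z=G(z)$. We determine how fast a deterministic method that evaluates only $G$ can converge. Let $\kappa=L/\mu\ge2$ and $\ell=\rho L/2\le e^{\kappa}$. Over all closed convex cones of an infinite-dimensional Hilbert space, the optimal asymptotic convergence factor per evaluation is $\exp(-\Theta(1/\Gamma))$, where $\Gamma=\max\{\kappa/\sqrt\ell,\kappa,\ell\}$, and a stable scheme attains it. For the classical choice $\rho=2\mu/L^2$ this gives $\Gamma=\kappa^{3/2}$, whereas Mann, Ishikawa and three-step schemes with weights in $[0,1]$ require order $\kappa^2$. On isotone projection cones, which include Hilbert lattice cones, an over-relaxed three-step scheme attains order $\kappa$ for all small $\rho$.

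**Mathematics Subject Classification:** 47J20, 49J40, 65Y20, 90C33

**Keywords:** Generalized nonlinear complementarity problem, change of variables, multi-step iteration scheme, lower bound, isotone projection cone, stability

## 1 Introduction and Preliminaries

Many algorithms for complementarity problems first rewrite the problem as a fixed point equation and then apply a general iteration scheme. The change of variables of van Bokhoven [18], which leads to the normal map of Robinson [16], is a standard way to carry out the first stage. Liu and Kang [10] applied a three-step scheme with errors to the resulting mapping $G$ and proved its convergence and stability for small $\rho$. Particular schemes of this kind have been compared with one another, for instance by Rhoades and Xue [15].

For an arbitrary contraction, no deterministic method has a better worst-case linear rate than the Picard iteration (Park and Ryu [14]). For $G$ with the classical parameter, the Picard iteration needs order $\kappa^2$ evaluations per digit of accuracy, where $\kappa$ is the condition number. If the mapping and the projection can be evaluated separately, order $\kappa$ suffices (Nesterov and Scrimali [13]) and is optimal (see Azizian et al. [2]). Chen, Lan and Ouyang [3] and Lee, Ryu and Yun [9] accelerated problems involving a gradient plus a monotone operator, also using separate evaluations. None of these results gives the optimal rate for schemes built from $G$.

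In this paper we find that rate, up to absolute constants in the exponent, for $\kappa\ge 2$ and $0<\rho\le 2e^\kappa/L$. The lower bound must take into account that $G$ contains the exact projection onto a cone, whose homogeneity and idempotence a method could exploit. We construct cones on which these properties do not help. We also show that they do help on isotone projection cones. In particular, the lattice positive part $z^+$ and a general projection $P_K(z)$, which are used interchangeably in [10], lead to different rates for small $\rho$.

Let $H$ be a real Hilbert space and $K\subset H$ a closed convex cone with dual cone $K^*$. Write $P=P_K$ and $Q=I-P$. For $T,A:H\to H$ and $N:H\times H\to H$, put $F(u)=N(Tu,Au)$. The problem is to find $u$ such that
$$u\in K,\qquad F(u)\in K^*,\qquad \langle F(u),u\rangle=0. \tag{1.1}$$

In [10], $T$ and $A$ are $\alpha$- and $\beta$-Lipschitz, $N$ is $\gamma$- and $\delta$-Lipschitz in its two arguments, $\langle N(Tx,z)-N(Ty,z),x-y\rangle\ge h\|x-y\|^2$, and
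$$\delta\beta<h,\qquad 0<\rho<\frac{4(h-\delta\beta)}{\gamma^2\alpha^2-\delta^2\beta^2}. \tag{1.2}$$
(The alternative condition (2.8) of [10] is incompatible with condition (2.6) there.) Then $F$ is $\mu$-strongly monotone and $L$-Lipschitz, with $\mu=h-\delta\beta$ and $L=\gamma\alpha+\delta\beta$.

We call $(K,F)$ *admissible* if $K$ is a closed convex cone and $F$ is $\mu$-strongly monotone and $L$-Lipschitz. Throughout, $\kappa=L/\mu\ge2$. The parameter $\rho>0$ is arbitrary until we return to (1.2) in Corollary 2.5. Put
$$B=\frac\rho2F,\qquad m=\frac{\rho\mu}2,\qquad \ell=\frac{\rho L}2=\kappa m,\qquad \Gamma=\max\Big\{\frac{\kappa}{\sqrt\ell},\,\kappa,\,\ell\Big\},$$
$$G(z)=Pz-B(Pz),\qquad \Phi(z)=z-G(z)=Qz+B(Pz). \tag{1.3}$$
For an admissible pair, (1.1) has a unique solution $u^*$. The unique fixed point of $G$ is $z^*=u^*-Bu^*$, and $Pz^*=u^*$ (see [10, Lemma 1.4]). Neither $B\circ P$ nor $\Phi$ need be monotone.

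A *method with $n$ evaluations* is a deterministic rule that, given $z_0$ and the constants, chooses points $v_1,\dots,v_n$ and an output $v_{n+1}$. Each $v_k$ is an arbitrary function of $G(v_1),\dots,G(v_{k-1})$, and there is no other access to $K$ or $F$. The method is a *linear scheme* if
$$v_1=z_0,\qquad v_{k+1}=z_0-\sum_{j=1}^k h_{kj}\Phi(v_j)\quad(1\le k\le n), \tag{1.4}$$
with real coefficients fixed in advance. Mann, Ishikawa, three-step, Halpern and inertial iterations with prescribed weights are linear schemes.

**Lemma 1.1** (Moreau; see [6]). *For each $x\in H$, $x=Px+Qx$ is the unique decomposition of $x$ into orthogonal elements of $K$ and $-K^*$. The mappings $P,Q$ are positively homogeneous and nonexpansive, and $Q$ is the gradient of the convex function $\frac12\operatorname{dist}(\cdot,K)^2$.*

Following Isac and Németh [7], but without requiring pointedness, we call $K$ an *isotone projection cone* if $x-y\in K$ implies $Px-Py\in K$. Examples are $\mathbb R^d_+$, $L^2_+$ and $H$. The next lemma is closely related to Németh's duality between isotone and subadditive projections [11].

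**Lemma 1.2.** *$K$ is an isotone projection cone if and only if*
$$P\big(w-sQ(w+k)\big)=Pw\qquad\text{for all } w\in H,\ k\in K,\ s\in[0,1]. \tag{1.5}$$

*Proof.* Put $x=w+k$ and $d=Qw-Qx$.

Suppose that $P$ is isotone. If $v\in K$ and $Px-v\in K$, then $\langle Qx,v\rangle$ and $\langle Qx,Px-v\rangle$ are nonpositive with sum zero, so $v\perp Qx$. This applies to $v=Pw$. It also applies to $v=Pd$, because $Px-d=k+Pw\in K$. Hence
$$\|Pd\|^2=\langle Pd,d\rangle=\langle Pd,Qw\rangle\le0,$$
so $d\in-K^*$. Thus $Qw-sQx=(1-s)Qw+sd$ lies in $-K^*$ and is orthogonal to $Pw$. Lemma 1.1 gives (1.5).

Conversely, (1.5) with $s=1$ says that $d\in-K^*$ and $d\perp Pw$. Put $y=Px-Pw=d+k$. The same statement for the pair $(d,k)$ gives $d-Qy\in-K^*$, so $\langle Qy,Pw\rangle\ge0$. Therefore $\|Qy\|^2=\langle Qy,Px-Pw\rangle\le0$, that is, $y\in K$. $\square$

The next two lemmas reduce the residual of a regularized equation. In both, $(K,F)$ is admissible.

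**Lemma 1.3.** *Let $K$ be an isotone projection cone, let $\tau=288\ell\le1/8$, and let $\Psi(x)=\Phi(x)+\tau x-e$ with $e\in H$. For $x\in H$, put*
$$x'=x-\frac{\Psi(x)}{1+\tau},\qquad x''=x'-\frac{\Psi(x')}{\tau},\qquad x'''=x''-\frac{\Psi(x'')}{1+\tau}. \tag{1.6}$$
*Then $\|\Psi(x''')\|\le\frac1{72}\|\Psi(x)\|$.*

*Proof.* Let $u,u',u''$ be the projections of $x,x',x''$. Put $b(\cdot)=B(\cdot)-e$, $w=-b(u)$ and $\varepsilon=(\ell/\tau)\|\Psi(x)\|$. Since $\Psi=(1+\tau)Q+\tau P+b\circ P$, we have
$$x'=\frac{u+w}{1+\tau},\qquad x''=-\frac{Qx'+b(u')}{\tau},\qquad x'''=\frac{u''-b(u'')}{1+\tau}.$$
Put $\hat u=Pw/\tau$. By (1.5) with $k=u$ and $s=1/(1+\tau)$, we have $\hat u=P((w-Qx')/\tau)$. Hence
$$\|u''-\hat u\|\le\frac\ell\tau\|u'-u\|\le\varepsilon.$$

The point $\hat x=(\hat u+w)/(1+\tau)=\hat u+Qw/(1+\tau)$ has projection $\hat u$. It is the zero of the $\tau$-strongly monotone mapping $Q+\tau I-w$, whose value at $x$ is $\Psi(x)$. Thus $\ell\|\hat u-u\|\le\varepsilon$. It follows that $\|\Psi(\hat x)\|=\|b(\hat u)-b(u)\|\le\varepsilon$ and
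$$\|x'''-\hat x\|\le\frac{(1+\ell)\|u''-\hat u\|+\ell\|\hat u-u\|}{1+\tau}\le2\varepsilon.$$
As $\Psi$ is $\frac32$-Lipschitz, $\|\Psi(x''')\|\le4\varepsilon=\frac1{72}\|\Psi(x)\|$. $\square$

For a general cone we combine Nesterov's accelerated method with the repeated regularization of Allen-Zhu [1] and Lan, Ouyang and Zhang [8]. Here both must tolerate a term that is not a gradient.

**Lemma 1.4.** *Let $6\ell\le t\le1$ and $\Psi(x)=\Phi(x)+tx-e$ with $e\in H$. There is a linear scheme in $\Psi$, with coefficients depending only on $t$, which uses $O(t^{-1/2})$ evaluations and sends each $x$ to a point $\tilde x$ with $\|\Psi(\tilde x)\|\le\frac1{72}\|\Psi(x)\|$. The implied constant is absolute.*

*Proof.* We allow any $t\ge6\ell$ during the proof. The mapping $\Psi$ is Lipschitz and $(t-\ell)$-strongly monotone, so it has a unique zero $\bar x$. Put $f=\frac12\operatorname{dist}(\cdot,K)^2$ and
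$$D(x,y)=f(x)-f(y)-\langle Qy,x-y\rangle,\qquad \varphi(x)=D(x,\bar x)+\frac t2\|x-\bar x\|^2.$$
Then $\varphi$ is $t$-strongly convex with minimum $\varphi(\bar x)=0$, its gradient is $(1+t)$-Lipschitz, and
$$\|\Psi(x)-\nabla\varphi(x)\|\le\frac t6\|x-\bar x\|. \tag{1.7}$$

*Step 1: reducing $\varphi$.* Let $s=\sqrt{t/(1+t)}$ and consider the update
$$y=\frac{x+sv}{1+s},\qquad x_{\rm new}=y-\frac{\Psi(y)}{1+t},\qquad v_{\rm new}=(1-s)v+sy-\frac st\Psi(y).$$
Put $\mathcal E=\varphi(x)+\frac t2\|v-\bar x\|^2$. Suppose first that $\Psi(y)$ is replaced by $g=\nabla\varphi(y)$. Using $\varphi(x_{\rm new})\le\varphi(y)-\|g\|^2/(2+2t)$ and expanding the square, we get
$$\begin{aligned}\mathcal E_{\rm new}\le{}&(1-s)\Big[\varphi(y)+\langle g,x-y\rangle+\frac t2\|v-\bar x\|^2\Big]\\&+s\Big[\varphi(y)+\langle g,\bar x-y\rangle+\frac t2\|y-\bar x\|^2\Big]\le(1-s)\mathcal E.\end{aligned}$$

The function $\sqrt\varphi$ is $\sqrt{(1+t)/2}$-Lipschitz. Hence restoring $\Psi(y)$ changes $\sqrt{\mathcal E_{\rm new}}$ by at most $\|\Psi(y)-g\|/\sqrt{1+t}$. By (1.7) and $\|y-\bar x\|\le\sqrt{2\mathcal E/t}$, this is at most $\frac s4\sqrt{\mathcal E}$. Therefore $\sqrt{\mathcal E_{\rm new}}\le(1-\frac s4)\sqrt{\mathcal E}$.

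Starting with $v=x$, we have $\mathcal E\le2\varphi(x)$. So, for $t\le1$, we can reduce $\varphi$ by any absolute factor with $O(t^{-1/2})$ evaluations.

*Step 2: from $\varphi$ to the residual.* We construct, from any $x$, a point $\tilde x$ with
$$\|\Psi(\tilde x)\|\le3\sqrt{t\varphi(x)}. \tag{1.8}$$
If $t\ge1$, take $\tilde x=x$ and use (1.7) and $\|\nabla\varphi\|^2\le2(1+t)\varphi$.

Let $t<1$, and suppose that the construction is available for the parameter $4t$. By Step 1, find $y$ with $\varphi(y)\le\varphi(x)/17^2$, and put $R=\|y-\bar x\|$. The mapping $\Psi_1=\Psi+3t(\cdot-y)$ has parameter $4t$. Denote its zero by $\bar x_1$ and its associated function by $\varphi_1$.

Since $\Psi(\bar x_1)=3t(y-\bar x_1)$, monotonicity gives $\langle y-\bar x_1,\bar x_1-\bar x\rangle\ge0$. Hence $\|y-\bar x_1\|\le R$ and $\|\bar x_1-\bar x\|\le R$. The same equation then gives $\|Q\bar x_1-Q\bar x\|\le5tR$. Consequently,
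$$\begin{aligned}\varphi_1(y)&=D(y,\bar x)-D(\bar x_1,\bar x)-\langle Q\bar x_1-Q\bar x,y-\bar x_1\rangle+2t\|y-\bar x_1\|^2\\&\le D(y,\bar x)+7tR^2\le14\varphi(y).\end{aligned}$$
Apply the construction to $\Psi_1$, starting from $y$, to obtain $\tilde x$. As $\Psi_1$ is $3t$-strongly monotone,
$$\|\Psi(\tilde x)\|\le2\|\Psi_1(\tilde x)\|+3tR\le(6\sqrt{56}+3\sqrt2)\sqrt{t\varphi(y)}\le51\sqrt{t\varphi(y)}.$$
This proves (1.8). The total cost is $\sum_{j\ge0}O((4^jt)^{-1/2})=O(t^{-1/2})$.

*Step 3: conclusion.* By (1.7) and strong convexity, $\|\Psi(x)\|\ge\frac56\|\nabla\varphi(x)\|\ge\sqrt{t\varphi(x)}$. It therefore suffices to divide $\varphi$ by $216^2$ using Step 1 and then to apply Step 2. $\square$

The following lemma is the main construction for the lower bound. It produces a cone and a mapping for which $\Phi$ leaves a hyperplane invariant. On that hyperplane, an evaluation reveals only one product with a linear operator and one scalar.

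**Lemma 1.5.** *Let $H=E\oplus\mathbb R$, let $m'>m$, and let $m'^2+\lambda^2<\ell^2$. Let $S,J$ be commuting bounded operators on $E$, with $S$ symmetric and $J$ skew-symmetric. Assume that, for some $c_0,c_1>0$,*
$$0\le S\le(1-c_0)I,\qquad \|J\|\le\lambda,\qquad \|Jv\|^2\le c_1\langle Sv,v\rangle\quad(v\in E).$$
*Put $M=S+(m'I+J)(I-S)$ and $\sigma(v)=\langle Sv,v\rangle/\|v\|^2$, with $\sigma(0)=0$.*

*For every $\eta>0$ below a threshold depending only on the above constants, there are a closed convex cone $K\subset H$ and an $m$-strongly monotone, $\ell$-Lipschitz mapping $B_0:H\to H$ such that $\Phi_0=Q+B_0\circ P$ satisfies*
$$\Phi_0(v)=\chi_1(\sigma(v))\,Mv+\chi_2(\sigma(v))\,v\qquad(v\in E). \tag{1.9}$$
*The real functions $\chi_1,\chi_2$ depend only on $\eta$ and $m'$. Near $0$, they equal $1$ and $(1-m')\eta$, respectively.*

*Proof.* Choose a smooth concave function $\omega:[0,1]\to[0,\eta]$ such that
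$$\omega(\sigma)=\sigma\ \text{ near }0,\qquad 0\le\omega'\le1,\qquad \sigma|\omega''(\sigma)|\le\eta/4.$$
For example, take $\omega'(\sigma)=\chi(\frac\eta8\log\frac\sigma\eta)$, where $\chi$ decreases smoothly from $1$ on $(-\infty,-1]$ to $0$ on $[0,\infty)$, with $|\chi'|\le2$.

*The cone.* On $E$, define
$$f(v)=\tfrac12\big(\eta+\omega(\sigma(v))\big)\|v\|^2,\qquad p(v)=\tfrac12\|v\|^2-f(v).$$
For $v\ne0$, put $\xi=(Sv-\sigma v)/\|v\|$. Then $\nabla\sigma=2\xi/\|v\|$ and $\|\xi\|^2\le\sigma$. Differentiation gives
$$\nabla f=\omega'Sv+(\eta+\omega-\sigma\omega')v,\qquad f''=\omega'S+(\eta+\omega-\sigma\omega')I+2\omega''\,\xi\otimes\xi.$$
Since $0\le\omega-\sigma\omega'\le\eta$, we obtain
$$\omega'S\le f''\le\omega'S+2\eta I. \tag{1.10}$$
For $\eta\le c_0/4$, it follows that $\frac{c_0}2I\le p''\le I$ away from the origin. As $\nabla p$ is continuous at the origin, it is a nonexpansive, strongly monotone bijection of $E$.

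Let $p^*$ be the convex conjugate of $p$. The function $g=2p^*-\|\cdot\|^2$ is convex, because $\nabla p$ is nonexpansive. It is also even and homogeneous of degree two. From $(1-2\eta)\|v\|^2\le2p(v)\le\|v\|^2$ we get $0\le g(y)\le4\eta\|y\|^2$. Hence $\phi=\sqrt g$, the gauge of the convex set $\{g\le1\}$, is a $2\sqrt\eta$-Lipschitz seminorm. Put
$$K=\{(y,t)\in E\oplus\mathbb R:\ t\ge\phi(y)\}.$$
Projecting $(v,0)$ onto $K$ amounts to minimizing $\|y-v\|^2+g(y)=2p^*(y)-2\langle y,v\rangle+\|v\|^2$. Therefore
$$P(v,0)=(y,\phi(y)),\qquad y=\nabla p(v). \tag{1.11}$$

*The mapping.* Define $Y:E\to E$ and $B_0:H\to H$ by
$$Y(\nabla p(v))=\omega'(\sigma(v))J(I-S)v,\qquad B_0(y,t)=m'(y,t)+\big(Y(y),\,(1-m')\phi(y)\big).$$
By (1.11), the last coordinate of $\Phi_0(v,0)$ is $-\phi+m'\phi+(1-m')\phi=0$. Its component in $E$ is
$$\nabla f+m'\nabla p+\omega'J(I-S)v=\omega'(M-m'I)v+\big[m'+(1-m')(\eta+\omega-\sigma\omega')\big]v.$$
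This proves (1.9).

It remains to check the constants of $B_0$. When we differentiate $\omega'(\sigma(v))J(I-S)v$, the term containing $\omega''$ has norm at most $2|\omega''|\sqrt{c_1\sigma}\sqrt\sigma=O(\eta)$. Together with (1.10), this gives, uniformly away from the origin,
$$Y'=\omega'J(I-S)(I-\omega'S)^{-1}+O(\eta).$$
The main term is skew-symmetric with norm at most $\lambda$, because the operators commute and $0\le I-S\le I-\omega'S$. Moreover, $Y$ is continuous at the origin.

Taking the term $(1-m')\phi$ into account, we find that $B_0$ is $(m'-O(\sqrt\eta))$-strongly monotone and $(\sqrt{m'^2+\lambda^2}+O(\sqrt\eta))$-Lipschitz. For small $\eta$ these constants are as required. $\square$

The operator $M$ will come from conformal maps, as in the theory of semi-iterative methods [2], [4]. Let $\mathbb T$ be the unit circle, put $\ell'=\sqrt{\ell^2-m^2}\ge\frac{\sqrt3}2\ell$, and let $\Delta$ be the triangle with vertices $1$ and $m\pm i\ell'$. We call $\psi$ a *symbol* if $\zeta\psi(\zeta)$ is holomorphic in the unit disc, continuous on its closure, and has real Taylor coefficients.

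**Lemma 1.6.** *In each of the following cases there is a symbol $\psi$ with $\psi(\mathbb T)\subset\Delta$ and $\psi(e^{-s})<0<\psi(1)$:*

(a) *$\ell\le1$ and $s=4\sqrt\ell/\kappa$, with $\psi(\mathbb T)\subset[m,1)\cup(m+i[-\ell/4,\ell/4])$;*

(b) *$\ell$ is arbitrary and $s=2/\kappa$, with $\psi(\mathbb T)\subset m+i[-\ell/2,\ell/2]$;*

(c) *$\kappa<\ell\le e^\kappa$ and $s=8/\ell$.*

*Proof.* The inequality $\psi(1)>0$ follows from $\psi(\mathbb T)\subset\Delta$. For $q=e^{-s}$, we use $(1-q)/\sqrt q>s$ and $(1+q)/\sqrt q\ge2$.

(a) Take
$$\psi(\zeta)=m-\frac{1-\zeta}{8\zeta}\sqrt{(1-\zeta)^2+4\ell\zeta},$$
where the root equals $1$ at $\zeta=0$. The radicand has its zeros on $\mathbb T$, so $\psi$ is a symbol. For $\zeta=e^{i\theta}$ and $x=\sin^2(\theta/2)$, we have $(\psi-m)^2=x(x-\ell)/4$.

If $x\le\ell$, then $\psi-m$ is imaginary with modulus at most $\ell/4$. On the arc $x>\ell$, it is real and nonzero with modulus less than $1/2$, and it is positive at $\zeta=-1$. Since $m\le1/2$, the inclusion follows. Finally, $\psi(q)<m-s\sqrt\ell/4=0$.

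(b) Take $\psi(\zeta)=m-\frac\ell4(\zeta^{-1}-\zeta)$. Then $\psi(q)=m-\frac\ell2\sinh s<0$.

(c) Here $m>1$. Put $a=\frac2\pi\arctan\frac{m-1}{\ell'}$, so that $0<a\le\frac2\pi\arcsin\frac1\kappa\le\frac1\kappa$. Take
$$\psi(\zeta)=1-\frac{\ell}{5\zeta}(1-\zeta)^{1+a}(1+\zeta)^{1-a}.$$
On the upper half of $\mathbb T$, the number $\psi-1$ has argument $\pi(1-a)/2$ and modulus at most $4\ell/5\le\ell'$. So $\psi$ lies on the side of $\Delta$ joining $1$ to $m+i\ell'$. The lower half follows by symmetry. Since $\ell^a\le e$,
$$\psi(q)<1-\frac{4\ell}5\Big(\frac4\ell\Big)^{1+a}\le1-\frac{16}{5e}<0.\qquad\square$$

Lemmas 1.3 and 1.4 lead to the following algorithm. The residual left by each regularized equation is carried into the next one.

**Algorithm 1.7.** Put $x_0=z_0$ and $r_0=0$. For $k\ge1$, define
$$\Psi_k(x)=\Phi(x)+\tau(x-x_{k-1})+r_{k-1},$$
compute $x_k$ by one of the rules below, and put $r_k=\Psi_k(x_k)$.

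(i) If $\ell>1/2304$, let $\tau=4(1+\ell)$ and $x_k=x_{k-1}-\Psi_k(x_{k-1})/(1+\tau)$.

(ii) If $\ell\le1/2304$, let $\tau=288\ell$ and apply the scheme of Lemma 1.4 to $\Psi_k$, starting from $x_{k-1}$.

(iii) If $\ell\le1/2304$ and $K$ is an isotone projection cone, the three steps (1.6) may replace the scheme in (ii).

After $n\ge1$ evaluations of $G$, the output $\hat z_n$ is the last available value $G(x_k)$.

This is a linear scheme. Rule (i) is in the spirit of dual extrapolation [13] and its optimistic form [17].

**Definition 1.8** ([5]). A convergent procedure $z_{j+1}=\mathcal R(z_j)$ with limit $z^*$ is *stable* if every sequence $\{y_j\}$ with $\|y_{j+1}-\mathcal R(y_j)\|\to0$ converges to $z^*$.

## 2 Convergence, Stability and Optimality

We first estimate the rate of Algorithm 1.7, and then prove the matching lower bounds.

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that the following hold for every admissible pair, every $\rho>0$ and every $z_0\in H$.*

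(a) *Algorithm 1.7 with rules* (i) *and* (ii) *satisfies*
$$\|\hat z_n-z^*\|\le C(\ell+\ell^{-1})e^{-cn/\Gamma}\|z_0-z^*\|. \tag{2.1}$$

(b) *If $K$ is an isotone projection cone and rules* (i) *and* (iii) *are used, then (2.1) holds with $\max\{\kappa,\ell\}$ in place of $\Gamma$.*

(c) *In either case, fix $n$ so large that the factor multiplying $\|z_0-z^*\|$ is less than $1$, and restart the algorithm after every $n$ evaluations. The resulting procedure is stable. It still converges to $z^*$ if errors tending to zero are added at all of its steps.*

*Proof.* Write $u_k=Px_k$, $d_k=\|u_k-u_{k-1}\|$ and $\Phi_k=\Phi(x_k)$. By construction,
$$\Phi_k+\tau(x_k-x_{k-1})=r_k-r_{k-1}. \tag{2.2}$$
We first find numbers $a_k$ such that
$$\|r_k\|\le\tau a_k,\qquad a_k\le\tfrac14(a_{k-1}+d_k). \tag{2.3}$$
Note that $\|G(x_k)-G(x_{k-1})\|\le(1+\ell)d_k$. Under rule (i), $r_k=G(x_{k-1})-G(x_k)$, so we can take $a_k=\|r_k\|/\tau$.

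Under rules (ii) and (iii), put $\tau a_k=\|r_k\|+\frac18\|\Phi_k\|$. Lemmas 1.3 and 1.4 give
$$\|r_k\|\le\tfrac1{72}\|\Phi_{k-1}+r_{k-1}\|\le\tfrac19\tau a_{k-1}.$$
Equation (2.2) can be written as
$$(1+\tau)\Phi_k=r_k-r_{k-1}+\tau\Phi_{k-1}-\tau\big(G(x_k)-G(x_{k-1})\big).$$
Since $\ell\le\tau\le1/8$, it yields $\|\Phi_k\|\le\|r_k\|+\tau a_{k-1}+\tau d_k$. These two estimates imply (2.3).

Next, define
$$V_k=\tfrac12\|u_k-u^*\|^2+\langle Qx_k,u_k-u^*\rangle,\qquad m_1=\min\{1,m\}.$$
Both terms of $V_k$ are nonnegative. Strong monotonicity and $\langle Bu^*,u_k-u^*\rangle\ge0$ give
$$\langle\Phi_k,u_k-u^*\rangle\ge m_1V_k.$$
From $\langle Qx_{k-1},u_k-u_{k-1}\rangle\le0$ we get
$$\langle x_k-x_{k-1},u_k-u^*\rangle\ge V_k-V_{k-1}+\tfrac12d_k^2.$$
Put $W_k=V_k-\tau^{-1}\langle r_k,u_k-u^*\rangle$. Taking the inner product of (2.2) with $u_k-u^*$, we obtain
$$W_k+\frac{m_1}\tau V_k+\frac12d_k^2\le W_{k-1}+a_{k-1}d_k\le W_{k-1}+a_{k-1}^2+\frac14d_k^2.$$

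By (2.3), $2a_k^2\le\frac14(a_{k-1}^2+d_k^2)$. Hence $U_k=W_k+\frac54a_k^2$ satisfies
$$U_k+\frac{m_1}\tau V_k+\frac34a_k^2\le U_{k-1}.$$
Moreover, $|W_k-V_k|\le a_k^2+\frac12V_k$, so $\frac12V_k\le U_k\le3(V_k+\frac34a_k^2)$. As $m_1\le\tau$, it follows that $(1+\frac{m_1}{3\tau})U_k\le U_{k-1}$. Therefore
$$\|G(x_k)-z^*\|\le(1+\ell)\|u_k-u^*\|\le2(1+\ell)\Big(1+\frac{m_1}{3\tau}\Big)^{-k/2}\sqrt{U_0}. \tag{2.4}$$

Since $\langle Qz^*,u_0-u^*\rangle\le0$,
$$V_0\le\tfrac12\|u_0-u^*\|^2+\langle Qz_0-Qz^*,u_0-u^*\rangle\le\tfrac12\|z_0-z^*\|^2.$$
Also $a_0\le\|z_0-z^*\|/\ell$. This gives the prefactor in (2.1).

Under rule (i), each index $k$ costs one new evaluation, and $\tau/m_1=O(\max\{\kappa,\ell\})$. Under rules (ii) and (iii), $\tau/m_1=288\kappa$, and each index costs $O(\ell^{-1/2})$ evaluations and three evaluations, respectively. Thus (2.4) proves (a) and (b).

For (c), let $\mathcal R(z_0)=\hat z_n$, so that $\|\mathcal R(z)-z^*\|\le\theta\|z-z^*\|$ with $\theta<1$. Every sequence $\{y_j\}$ satisfies
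$$\|y_{j+1}-z^*\|\le\theta\|y_j-z^*\|+\|y_{j+1}-\mathcal R(y_j)\|,$$
which proves stability. Since $\Phi$ is Lipschitz and $n$ is fixed, errors within one cycle change its output by at most a constant times the largest of them. The last assertion follows. $\square$

In the next proof, an orthonormal system is chosen in response to the queries. This device is due to Nemirovsky and Yudin [12]. The order in part (b) is known, and we include it to cover the whole range.

**Theorem 2.2.** *Let $H$ be infinite-dimensional, let $z_0\ne0$, and let $s$ be as in any of the three cases of Lemma 1.6. For every method with $n$ evaluations, there is an admissible pair with $z^*\ne z_0$ and*
$$\|v_{n+1}-z^*\|\ge e^{-sn}\|z_0-z^*\|.$$
*In case* (b) *one can take $K=H$. In particular, whenever $\ell\le e^\kappa$, some admissible pair satisfies*
$$\|v_{n+1}-z^*\|\ge e^{-8n/\Gamma}\|z_0-z^*\|>0.$$

*Proof.* We treat cases (a) and (c) first. In these cases $m\ne1$, so $(1+m)/2$ is an interior point of $\Delta$.

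*Step 1: the symbol.* Take $\psi$ from Lemma 1.6 and replace it by $(1-t)\psi+t(1+m)/2$ with $t>0$ small. The inequalities $\psi(e^{-s})<0<\psi(1)$ persist, and $\psi(\mathbb T)$ now lies in the interior of $\Delta$.

By compactness, it also lies in the interior of a triangle with vertices $1$ and $m'\pm i\lambda$, where $m'>m$, $m'\neq 1$ and $m'^2+\lambda^2<\ell^2$. Thus, on $\mathbb T$,
$$\psi=1-d+d(m'+iy),\qquad c_0\le d\le1-c_0,\qquad |y|\le\lambda,$$
for some $c_0>0$. Here $d$ and $y$ are continuous real functions with $d(\bar\zeta)=d(\zeta)$ and $y(\bar\zeta)=-y(\zeta)$.

*Step 2: a family of problems.* Let $\{e_j\}_{j\in\mathbb Z}\cup\{e_*\}$ be any orthonormal system orthogonal to $z_0$. Put
$$E=e_*^\perp,\qquad X=\overline{\operatorname{span}}\{e_j:j\in\mathbb Z\},\qquad X_k=\overline{\operatorname{span}}\{e_j:j\le k\}.$$
Identify $X$ with the functions in $L^2(\mathbb T)$ having real Fourier coefficients, by $e_j=\zeta^{-j}$. On $X$, let $S$ and $J$ be multiplication by $1-d$ and by $iy$. Let both vanish on $E\ominus X$.

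The hypotheses of Lemma 1.5 hold with $c_1=\lambda^2/c_0$. The operator $M$ is multiplication by $\psi$ on $X$ and by $m'$ on $E\ominus X$. Since $\zeta\psi$ is holomorphic,
$$MX_k\subset X_{k+1}. \tag{2.5}$$

Fix $\eta$ so small that Lemma 1.5 applies and $\tilde\psi=\psi+(1-m')\eta$ has a zero $q\in(e^{-s},1)$. Put
$$x^*=\sum_{j\ge1}q^{j-1}e_j=\frac1{\zeta-q},\qquad z^*=z_0+\varepsilon x^*.$$
Because $Sz_0=0$ and $z_0\ne0$, we can fix $\varepsilon>0$ so small that $\chi_1=1$ and $\chi_2=(1-m')\eta$ at $\sigma(z^*)$. None of $\eta,q,\varepsilon$ depends on the orthonormal system.

Since $\tilde\psi(q)=0$, the function $\zeta\tilde\psi/(\zeta-q)$ is bounded and holomorphic in the disc. Hence $\tilde\psi x^*\in X_1$, and
$$b:=\Phi_0(z^*)\in\mathbb Rz_0+X_1. \tag{2.6}$$
Take the cone of Lemma 1.5 and $F=\frac2\rho(B_0-b)$. This pair is admissible, $\Phi=\Phi_0-b$, and $z^*$ is the fixed point of $G$.

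*Step 3: choosing the system.* First choose $\{e_j\}_{j\le0}$ orthogonal to $z_0$ and with infinite-dimensional orthogonal complement. For $k=1,\dots,n+1$, once the method has produced $v_k$, choose a unit vector $e_k$ orthogonal to $z_0,v_1,\dots,v_k$ and $X_{k-1}$. At the end, choose the remaining $e_j$ and $e_*$ orthogonal to $z_0$ and to all of $v_1,\dots,v_{n+1}$.

For every such completion, $v_k\in X_{k-1}\oplus(E\ominus X)$. The number $\sigma(v_k)$ is determined by $\|v_k\|$ and the coordinates $\langle v_k,e_j\rangle$ with $j<k$. By (2.5) and (2.6), the vectors $Mv_k$ and $b$ are determined by $v_k$, $z_0$ and the $e_j$ with $j\le k$. So (1.9) determines $G(v_k)$ independently of all later choices, and the construction is consistent.

The output $v_{n+1}$ is orthogonal to every $e_j$ with $j\ge n+1$. Therefore
$$\|v_{n+1}-z^*\|\ge\varepsilon\Big(\sum_{j\ge n+1}q^{2j-2}\Big)^{1/2}=q^n\|z_0-z^*\|.$$

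In case (b), take $K=H$. Let $B_0$ be multiplication by $\psi$ on $X$ and by $m$ on $X^\perp$. This operator is $m$-strongly monotone and $\ell$-Lipschitz, and $\Phi_0=B_0$. The same choice of $z^*$, $b$ and the orthonormal system works with $\tilde\psi=\psi$.

The last assertion follows by using (a) for $\ell\le1$, (b) for $1\le\ell\le\kappa$, and (c) for $\kappa<\ell\le e^\kappa$. $\square$

**Remark 2.3.** Starting at the origin does not improve the asymptotic rate. Running the construction with any nonzero vector in the role of $z_0$ gives the same bound, up to a positive factor independent of $n$. Approximating $u^*$ instead of $z^*$ does not improve it either, since $\|G(u)-z^*\|\le(1+\ell)\|u-u^*\|$ for every $u\in H$.

For linear schemes, the loss at small $\rho$ already occurs on one fixed three-dimensional cone. Thus Theorem 2.1(b) has no analogue for the Lorentz cone.

**Theorem 2.4.** *Let $\ell\le1$ and $K=\{(y,t)\in\mathbb R^2\times\mathbb R:t\ge\|y\|\}$. For every linear scheme with $n\ge1$ evaluations, there are an affine $F$ with $(K,F)$ admissible and a point $z_0\ne z^*$ such that*
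$$\|v_{n+1}-z^*\|\ge e^{-4n\sqrt\ell/\kappa}\|z_0-z^*\|.$$

*Proof.* Suppose that $\Phi$ is differentiable at $z^*$. By (1.4), the mapping $z_0\mapsto v_{n+1}$ fixes $z^*$ and has derivative $\Pi(\Phi'(z^*))$ there. Here $\Pi$ is a polynomial of degree at most $n$, depending only on the scheme, with $\Pi(0)=1$.

Let $\psi$ be the symbol of Lemma 1.6(a), and let $q\in(e^{-s},1)$ be a zero of it. The function $\zeta^n\Pi(\psi(\zeta))$ is holomorphic in the disc and equals $q^n$ at $q$. By the maximum principle, $|\Pi(\nu)|\ge q^n>e^{-sn}$ for some $\nu\in\psi(\mathbb T)$. It suffices to make $\nu$ an eigenvalue of $\Phi'(z^*)$, since we can then choose a suitable $z_0$ close to $z^*$.

Suppose that $\nu=m+ia$ with $|a|\le\ell/4$. Take $z^*$ in the interior of $K$ and $B(u)=(mI+aJ_0)(u-z^*)$, where $J_0$ is skew-symmetric with eigenvalues $0,\pm i$. Then $\Phi'(z^*)=mI+aJ_0$.

Otherwise, $\nu=1-d+dm$ with $0<d<1$. Take $z^*=(1,0,2d-1)$ and $B(u)=m(u-Pz^*)-Qz^*$. Near $z^*$,
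$$P(y,t)=\frac{\|y\|+t}2\Big(\frac y{\|y\|},1\Big).$$
So $(0,1,0)$ is an eigenvector of $P'(z^*)$ with eigenvalue $d$, and of $\Phi'(z^*)$ with eigenvalue $\nu$. $\square$

We finally apply these results to the class of problems studied by Liu and Kang.

**Corollary 2.5.** *Let $H$ be infinite-dimensional and $z_0\ne0$. Fix positive constants $\alpha,\beta,\gamma,\delta,h,\rho$ satisfying (1.2) and $\gamma\alpha\ge2h$. Consider the worst relative error $\|v_{n+1}-z^*\|/\|z_0-z^*\|$ after $n$ evaluations, over the problems of* [10] *with these constants.*

(a) *It is at least $\exp(-12n/\kappa^2)$ for every scheme that forms only convex combinations of earlier points and their images under $G$. This includes Algorithm 1.5 of* [10] *without errors.*

(b) *It is at least $\exp(-17n/\kappa^{3/2})$ for every method. For $\rho=2\mu/L^2$, which satisfies (1.2), Algorithm 1.7 achieves $2C\kappa\exp(-cn/\kappa^{3/2})$.*

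(c) *Over isotone projection cones, it is at least $\exp(-6n/\kappa)$ for every method, and Algorithm 1.7 achieves $2C\ell^{-1}\exp(-cn/\kappa)$.*

*Proof.* Put $L_0=\gamma\alpha-\delta\beta$. Then $L_0\ge\max\{2\mu,L/3\}$, and (1.2) gives $\rho<4\mu/(LL_0)$. Hence
$$\ell<1,\qquad \frac{\rho L_0}2<\frac2\kappa,\qquad m<\min\Big\{\frac12,\frac6{\kappa^2}\Big\}.$$
Every $\mu$-strongly monotone, $L_0$-Lipschitz mapping $F$ belongs to the class: take
$$N(x,y)=\gamma x+\delta y,\qquad T=\frac{F+\delta\beta I}\gamma,\qquad A=-\beta I.$$
The lower bounds in (b) and (c) now follow from Theorem 2.2 with $L_0$ in place of $L$, since $L_0/\mu\ge\kappa/3$ and $12\sqrt2<17$. The upper bounds follow from Theorem 2.1.

For (a), take $K=H$ and $F(u)=\mu(u-z^*)$ with $z^*\neq z_0$. Then $G(z)-z^*=(1-m)(z-z^*)$. By induction, every point available after $n$ evaluations has the form $z^*+t(z_0-z^*)$ with $t\ge(1-m)^n\ge e^{-2mn}$. $\square$

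**Remark 2.6.** The bounds match up to absolute constants in the exponent and the prefactor in (2.1); we have not determined the best constants. For $\ell>e^\kappa$, Theorem 2.1 remains valid, but we do not claim that it is optimal. Lemma 1.2 shows that the identity behind the three steps (1.6) holds exactly on isotone projection cones. It does not exclude other schemes of order $\kappa$ on other special cones.
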